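\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\h}{\mathbf{h}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\title{Orthogonal Frames from Supervised Contrastive Loss:\\ A Proof Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kini, Vakilian, Behnia, Gill and Thrampoulidis proved that non-negative unit-norm embeddings minimize the supervised contrastive loss (SCL) exactly when each class collapses to a point and these points are mutually orthogonal, whatever the class sizes. Their proof applies Jensen's inequality three times. This paper gives a proof of a few lines that uses no convexity. We minimize the loss of a single example over a cube of similarities and read off the sign of one partial derivative, the one belonging to the least similar example of the same class. That sign determines both the optimal cost and all optimizers. The mini-batch theorem follows at once. We also recover the criterion for a batching scheme to force an orthogonal frame, and correct it when the embedding dimension equals the number of classes.
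\end{abstract}

\section{Introduction}\label{sec:intro}

Deep classifiers trained on balanced data tend to map all training examples of a class to one embedding, and to arrange the classes symmetrically \cite{PHD20}. This phenomenon, neural collapse, is usually analyzed in the unconstrained features model (UFM), where the embeddings themselves are the optimization variables \cite{MPP20,FHLS21}. For the supervised contrastive loss (SCL) of Khosla et al.\ \cite{Kho20}, Graf et al.\ \cite{GHNK21} showed that balanced classes lead to a regular simplex. Class imbalance can destroy this symmetry.

Kini et al.\ \cite{Kin24} discovered that a final ReLU repairs it. Their main theorem says that, once the embeddings are required to be non-negative, the minimizers of SCL form an orthogonal frame (OF) for all class sizes. The proof follows the convexity method of \cite{GHNK21}, replacing individual similarities by averages in successive steps. Yet at an OF every similarity equals $0$ or $1$, an endpoint of its range. \emph{Can one see directly that the loss drives each similarity to its endpoint?}

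There is one obstacle. SCL is not monotone in the within-class similarities: making an example more similar to one of its classmates can increase its loss, an effect known as intra-class repulsion \cite{FH23}. We observe that the \emph{least similar} classmate is never repelled. This is enough, because when the smallest within-class similarity reaches $1$, they all do.

\subsection{Summary of contributions}

\noindent\textbf{A proof from one derivative.}~We prove \cite[Thm.~1]{Kin24} in full, including the characterization of equality (Thm.~\ref{thm:full}). Besides one differentiation, the argument needs only the fact that a continuous function on a cube has a minimizer. The entire proof is Sec.~\ref{app:full}.

\smallskip
\noindent\textbf{Consequences for batching.}~We deduce the mini-batch theorem and the uniqueness criterion of \cite{Kin24} (Thm.~\ref{thm:mini} and Cor.~\ref{cor:batch}). Our statements also cover two boundary cases that behave differently: batches containing a single class, and embedding dimension equal to the number of classes.

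\section{Setup}\label{sec:setup}

\noindent\textbf{Notation.}~We write $[n]=\{1,\dots,n\}$, and $\eb_1,\dots,\eb_d$ for the standard basis of $\R^d$. The support $\supp(\h)$ of a vector is the set of its non-zero coordinates. Matrix inequalities are entry-wise.

There are $n$ examples with labels $y_i\in[k]$ and embeddings $\Hb=[\h_1,\dots,\h_n]\in\R^{d\times n}$. Class $c$ has $n_c\geq2$ members and mean $\mub_c=\frac1{n_c}\sum_{i:y_i=c}\h_i$. A batch is a non-empty set $B\subseteq[n]$. It has $n_B$ members, of which $n_{B,c}$ lie in class $c$, and its loss is
\begin{equation}\label{eq:scl}
\Lc_B(\Hb):=\sum_{i\in B}\frac{1}{n_{B,y_i}-1}\sum_{\substack{j\in B\setminus\{i\}\\ y_j=y_i}}\log\Big(\sum_{\ell\in B\setminus\{i\}}\exp\big(\h_i^\top\h_\ell-\h_i^\top\h_j\big)\Big).
\end{equation}
For this to be defined, each class that occurs in $B$ must occur at least twice; classes may be absent. In the $i$-th summand, $i$ is called the \emph{anchor}, the other members of its class are its \emph{positives}, and the members of other classes are its \emph{negatives}. We use the following terminology from \cite{Kin24}.

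\begin{definition}[NC, $k$-OF and OF geometry]
The matrix $\Hb$ satisfies neural collapse (NC) if examples with equal labels have equal embeddings. A $k$-OF is a family of $k$ pairwise orthogonal vectors of equal norm. The matrix $\Hb$ has OF geometry if NC holds and $\mub_1,\dots,\mub_k$ is a $k$-OF.
\end{definition}

\section{SCL with non-negativity constraints: One anchor at a time}\label{sec:theory}

The model of \cite{Kin24} minimizes SCL over the set
\begin{equation}\label{eq:ufm}
\big\{\Hb\in\R^{d\times n}:\ \Hb\geq0,\ \ \|\h_i\|=1\ \text{ for all } i\in[n]\big\},\tag{$\mathrm{UFM}_+$}
\end{equation}
whose elements we call \emph{feasible}. We treat a single batch first, and then arbitrary collections of batches.

\subsection{Full-batch SCL}

Let $\Lc_{\mathrm{full}}:=\Lc_{[n]}$.

\begin{theorem}[Full-batch SCL minimizers; {\cite[Thm.~1]{Kin24}}]\label{thm:full}
Let $d\geq k\geq2$. Every feasible $\Hb$ satisfies
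\begin{equation}\label{eq:full}
\Lc_{\mathrm{full}}(\Hb)\geq\sum_{c\in[k]}n_c\log\big(n_c-1+(n-n_c)e^{-1}\big).
\end{equation}
The bound is attained, and equality holds precisely when $\Hb$ has OF geometry.
\end{theorem}

The proof is in Sec.~\ref{app:full} of the appendix. It fixes an anchor and lets its $n-1$ similarities vary independently in $[0,1]$. The anchor's loss decreases when we lower the similarity to any negative, and also when we raise the similarity to the least similar positive. Only one point of the cube allows neither move, and an OF puts every anchor at that point.

The assumption $k\geq2$ is implicit in \cite{Kin24}, whose proof uses $n-n_c>0$. For $k=1$ the bound remains true but the equality condition changes; Thm.~\ref{thm:mini} includes this case.

\begin{remark}[Comparison to the analysis of \cite{Kin24}]\label{rem:compare}
The proof in \cite[Sec.~A]{Kin24} attaches two mean embeddings to each anchor. It applies Jensen's inequality to the positives and again to the negatives, and merges the resulting logarithms. A third application, to the function $t\mapsto\log(n_c-1+(n-n_c)e^t)$, averages over the anchors of a class. Finally, it bounds the averaged inner products and checks when all these steps are tight.

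The third application can be omitted, so a bound for each anchor is already implicit in that proof. What is new here is how this bound is obtained. We need no mean embeddings, no convexity, and no chain of estimates whose equality cases must be examined. The minimizer is found first, and the constant in \eqref{eq:full} is its value.
\end{remark}

\begin{remark}[Temperature]
If the inner products in \eqref{eq:scl} are divided by $\tau>0$, the same proofs apply with $[0,1/\tau]$ in place of $[0,1]$. The minimizers are unchanged, and $e^{-1}$ becomes $e^{-1/\tau}$ in \eqref{eq:full} and \eqref{eq:mini}.
\end{remark}

\subsection{Mini-batch SCL}

For a collection $\Bc$ of batches, let $\Lc_{\mathrm{batch}}:=\sum_{B\in\Bc}\Lc_B$. Call a batch \emph{mixed} if it contains at least two classes.

\begin{theorem}[Mini-batch SCL minimizers; cf.\ {\cite[Thm.~2]{Kin24}}]\label{thm:mini}
Let $d\geq k\geq 1$. For every $\Bc$ and every feasible $\Hb$,
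\begin{equation}\label{eq:mini}
\Lc_{\mathrm{batch}}(\Hb)\geq\sum_{B\in\Bc}\ \sum_{c:\,n_{B,c}>0}n_{B,c}\log\big(n_{B,c}-1+(n_B-n_{B,c})e^{-1}\big).
\end{equation}
The bound is attained, and equality holds precisely when both of the following are true:
\begin{enumerate}
\item[(a)] whenever $i,j$ share a mixed batch, $\h_i=\h_j$ if $y_i=y_j$, and $\h_i^\top\h_j=0$ otherwise;
\item[(b)] within each single-class batch, all inner products $\h_i^\top\h_j$ with $i\neq j$ are equal.
\end{enumerate}
\end{theorem}

See Sec.~\ref{app:mini} for the proof. When all batches are mixed, this is the statement in \cite{Kin24}. Condition (b) cannot be strengthened to collapse: a batch consisting of two examples of one class has loss $0$ for every $\Hb$.

\section{Which batches force the OF geometry?}\label{sec:batching}

Thm.~\ref{thm:mini} constrains only examples that meet in a batch, so minimizers without OF geometry may exist. Kini et al.\ study this through the graph $G$ below. We add a quotient of it.

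\begin{definition}[Batch interaction graph and its quotient]
The graph $G$ on $[n]$ joins two examples if some batch contains both. Its subgraph induced by class $c$ is $G_c$. The vertices of the quotient $Q$ are the connected components of $G_1,\dots,G_k$, and two distinct components are adjacent if an edge of $G$ joins them. Each vertex $u$ of $Q$ inherits a label $y_u$.
\end{definition}

A \emph{$d$-coloring} $\chi$ of $Q$ assigns colors from $[d]$ to the vertices so that adjacent vertices get different colors. It \emph{matches the labels} if $\chi(u)=\chi(v)$ holds exactly when $y_u=y_v$.

\begin{corollary}\label{cor:batch}
Let $d\geq k\geq2$ and let all batches be mixed. Every feasible minimizer of $\Lc_{\mathrm{batch}}$ has OF geometry if and only if every $d$-coloring of $Q$ matches the labels. For this it is sufficient that (1) every $G_c$ is connected and (2) every two classes are joined by an edge of $G$. If $d>k$, these two conditions are also necessary.
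\end{corollary}

The proof is in Sec.~\ref{app:cor}. Conditions (1) and (2) are those of \cite[Cor.~2.1]{Kin24}. There, the restriction $d>k$ appears in the proof of necessity but not in the statement. The next example shows that it is needed.

\smallskip
\noindent\textbf{Connectivity is not necessary when $d=k$.}~Let class $1$ be $\{1,2,3,4\}$, and use the two batches $[n]\setminus\{1,2\}$ and $[n]\setminus\{3,4\}$. Then $G_1$ has two components, and they are the only non-adjacent pair among the $k+1$ vertices of $Q$. In a $k$-coloring, the other classes use $k-1$ distinct colors, and both components must take the remaining one. So every minimizer has OF geometry although (1) fails.

\section{More Related Work}\label{sec:related}

The closest work is \cite{Kin24}, which contains the only explicit proof of Thm.~\ref{thm:full} that we know of. Jeong, Sohn and Lee \cite[Prop.~1]{JSL26} bound SCL from below by a function of the class means, and inserting $\mub_c^\top\mub_{c'}\geq0$ in their bound also gives \eqref{eq:full}. Their derivation again follows \cite{GHNK21}. Without non-negativity, SCL under imbalance has been analyzed by Behnia and Thrampoulidis \cite{BT24} and by Vock, Duchesnay and Dufumier \cite{VDD26}; see \cite{NABI26} for a related family of losses. Both \cite{BT24} and \cite{VDD26} regard the loss as a function of the similarity matrix. We borrow this viewpoint, but discard positive semidefiniteness and even symmetry, so that the rows decouple.

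The derivative we use, a softmax probability minus the reciprocal of the number of positives, appears in the gradient calculations of \cite{Kho20} and \cite{BT24}. Examining an extreme coordinate is the familiar device behind maximum principles. Our contribution is to notice that together they prove the theorem. As for Cor.~\ref{cor:batch}, uniquely colorable graphs are classical \cite{HHR69}, and the link between colorings and orthogonal vectors is well known (e.g., \cite{Hay10}). Le, Zhao and Weber \cite{LZW26} use that link in the other direction, learning colorings with a contrastive loss.

\section{Concluding remarks}

With non-negative embeddings, each anchor has a unique best row of similarities. This row consists of ones on the anchor's class and zeros elsewhere, whatever the class sizes, and for $d\geq k$ all the best rows can be realized together. That is why imbalance has no effect on the optimal geometry. For $d<k$ the lower bounds remain valid, but the best rows of the full-batch loss are incompatible, and our argument does not identify the minimizers.

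\begin{thebibliography}{GHNK21}

\bibitem[BT24]{BT24}
T.~Behnia and C.~Thrampoulidis.
Supervised contrastive representation learning: Landscape analysis with unconstrained features.
arXiv:2402.18884, 2024.

\bibitem[FH23]{FH23}
P.~Feeney and M.~C. Hughes.
SINCERE: Supervised information noise-contrastive estimation revisited.
arXiv:2309.14277, 2023.

\bibitem[FHLS21]{FHLS21}
C.~Fang, H.~He, Q.~Long and W.~J. Su.
Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training.
\emph{PNAS} 118(43), 2021.

\bibitem[GHNK21]{GHNK21}
F.~Graf, C.~D. Hofer, M.~Niethammer and R.~Kwitt.
Dissecting supervised contrastive learning.
\emph{ICML}, 2021.

\bibitem[Hay+10]{Hay10}
G.~Haynes, C.~Park, A.~Schaeffer, J.~Webster and L.~H. Mitchell.
Orthogonal vector coloring.
\emph{Electron. J. Combin.} 17, R55, 2010.

\bibitem[HHR69]{HHR69}
F.~Harary, S.~T. Hedetniemi and R.~W. Robinson.
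Uniquely colorable graphs.
\emph{J. Combin. Theory} 6, 1969.

\bibitem[JSL26]{JSL26}
J.~Jeong, J.~Sohn and K.~Lee.
Rethinking representation geometry in supervised contrastive learning under long-tailed data.
arXiv:2610.32039, 2026.

\bibitem[Kho+20]{Kho20}
P.~Khosla, P.~Teterwak, C.~Wang, A.~Sarna, Y.~Tian, P.~Isola, A.~Maschinot, C.~Liu and D.~Krishnan.
Supervised contrastive learning.
\emph{NeurIPS}, 2020.

\bibitem[Kin+24]{Kin24}
G.~R. Kini, V.~Vakilian, T.~Behnia, J.~Gill and C.~Thrampoulidis.
Symmetric neural-collapse representations with supervised contrastive loss: The impact of ReLU and batching.
\emph{ICLR}, 2024. arXiv:2306.07960.

\bibitem[LZW26]{LZW26}
T.~Le, T.~Zhao and M.~Weber.
Contrastive neural algorithmic reasoning for graph coloring.
arXiv:2606.03923, 2026.

\bibitem[MPP20]{MPP20}
D.~G. Mixon, H.~Parshall and J.~Pi.
Neural collapse with unconstrained features.
arXiv:2011.11619, 2020.

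\bibitem[NABI26]{NABI26}
T.~Nguyen, S.~Aeron, D.~R. Brown III and P.~Ishwar.
Optimal representations for generalized contrastive learning with imbalanced datasets.
arXiv:2605.11291, 2026.

\bibitem[PHD20]{PHD20}
V.~Papyan, X.~Y. Han and D.~L. Donoho.
Prevalence of neural collapse during the terminal phase of deep learning training.
\emph{PNAS} 117(40), 2020.

\bibitem[VDD26]{VDD26}
R.~Vock, E.~Duchesnay and B.~Dufumier.
A unified geometric framework for weighted contrastive learning.
arXiv:2605.13943, 2026.

\end{thebibliography}

\appendix

\section{Proof of Thm.~\ref{thm:full}}\label{app:full}

Fix an anchor $i$. Let $P$ be the set of its $p=n_{y_i}-1\geq1$ positives and $N$ the set of its $q=n-n_{y_i}\geq1$ negatives. For feasible $\Hb$, the similarities $s_\ell=\h_i^\top\h_\ell$ lie in $[0,1]$, and the $i$-th summand of the loss is
\[
F(\s)=\log\Big(\sum_{\ell\neq i}e^{s_\ell}\Big)-\frac1p\sum_{j\in P}s_j .
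\]

Let $\x$ be any minimizer of $F$ over the whole cube $[0,1]^{P\cup N}$; one exists by compactness. Since $F$ is strictly increasing in each coordinate of $N$, we have $\x=0$ on $N$. Choose $j\in P$ with $x_j$ smallest. Then $\sum_{\ell\neq i}e^{x_\ell}\geq pe^{x_j}+q>pe^{x_j}$, so
\begin{equation}\label{eq:sign}
\frac{\partial F}{\partial s_j}(\x)=\frac{e^{x_j}}{\sum_{\ell\neq i}e^{x_\ell}}-\frac1p<0 .
\end{equation}
This forces $x_j=1$, and hence $\x=1$ on all of $P$. Thus $F$ has exactly one minimizer on the cube, and its minimum is $\log(pe+q)-1=\log(p+qe^{-1})$.

Summing over $i$ gives \eqref{eq:full}, with equality if and only if all within-class inner products are $1$ and all between-class inner products are $0$. Unit vectors have inner product $1$ exactly when they coincide, so this is the OF geometry. It is realized by $\h_i=\eb_{y_i}$, since $d\geq k$.\qed

\section{Proof of Thm.~\ref{thm:mini}}\label{app:mini}

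For a mixed batch $B$, apply Thm.~\ref{thm:full} to the examples and classes in $B$. This gives the term of \eqref{eq:mini} belonging to $B$, with equality condition (a).

For a single-class batch, define $F$ as in Sec.~\ref{app:full}, now with $p=n_B-1$ and $N=\emptyset$. If a point $\x$ of the cube is not a constant vector, its smallest coordinate satisfies $x_j<1$ and $\sum_\ell e^{x_\ell}>pe^{x_j}$. Then \eqref{eq:sign} holds, so $\x$ is not a minimizer. On every constant vector, $F=\log p$. Hence $\Lc_B\geq n_B\log(n_B-1)$, with equality exactly when each anchor has the same inner product with all other members of $B$. Since $\h_i^\top\h_j=\h_j^\top\h_i$, this common value is the same for all anchors, which is (b).

Now sum over $\Bc$. The choice $\h_i=\eb_{y_i}$ satisfies (a) and (b) for all batches at once.\qed

\subsection{Proof of Cor.~\ref{cor:batch}}\label{app:cor}

Two non-negative vectors are orthogonal exactly when their supports are disjoint. By Thm.~\ref{thm:mini}, the minimizers are therefore the assignments of a non-negative unit vector $\h_u$ to each vertex $u$ of $Q$ such that adjacent vertices receive disjoint supports.

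\smallskip
\noindent$\bullet$~\textbf{`IF' direction.}~Suppose all $d$-colorings match the labels, and take a minimizer. Every choice of $\chi(u)\in\supp(\h_u)$, one for each vertex, is a $d$-coloring. So for distinct vertices $u,v$ and any $a\in\supp(\h_u)$, $b\in\supp(\h_v)$, we have $a=b$ exactly when $y_u=y_v$. If the labels differ, the supports are thus disjoint. If they agree, both supports are the same singleton, and $\h_u=\h_v$. This is the OF geometry.

\smallskip
\noindent$\bullet$~\textbf{`ONLY IF' direction.}~Each $d$-coloring $\chi$ gives a minimizer $\h_u=\eb_{\chi(u)}$. If this minimizer has OF geometry, then $\chi$ matches the labels.

\smallskip
\noindent$\bullet$~\textbf{Conditions (1) and (2).}~If both hold, $Q$ is a complete graph with one vertex per class, so every coloring matches the labels. For necessity, start from the coloring $\chi(u)=y_u$. If (2) fails for two classes, give them the same color. If (1) fails and $d>k$, give color $k+1$ to one component of a disconnected class. In either case the result is a $d$-coloring that does not match the labels.\qed

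\section{Additional Discussion}\label{app:discussion}

Nothing in this section is needed for the proofs above. We keep the notation of Sec.~\ref{app:full}.

\smallskip
\noindent\textbf{The choice of $j$ matters.}~Take $p=2$ and $q=1$, with positive similarities $1$ and $0$ and negative similarity $0$. The derivative of $F$ in the first coordinate is $\frac{e}{e+2}-\frac12>0$. So \eqref{eq:sign} can fail for a positive that is not the least similar one.

\smallskip
\noindent\textbf{A variant with a remainder term.}~If one allows the inequality $e^t\geq1+t$, the minimization over the cube can also be done without derivatives. With $\bar s=\frac1p\sum_{j\in P}s_j$,
\[
e^{F(\s)}=\sum_{j\in P}e^{s_j-\bar s}+e^{-1}\sum_{\ell\in N}e^{1-\bar s+s_\ell}
\ \geq\ p+qe^{-1}+e^{-1}\Big(q(1-\bar s)+\sum_{\ell\in N}s_\ell\Big).
\]
The estimate of the first sum is the Jensen step that \cite{Kin24} applies to the positives, in tangent-line form. The last bracket is non-negative on the cube and vanishes only at the minimizer found in Sec.~\ref{app:full}. It also controls near-minimizers. If $\Lc_{\mathrm{full}}(\Hb)$ is within $\varepsilon$ of the bound \eqref{eq:full}, then each summand is within $\varepsilon$ of its own minimum. Since $1-s_j=\frac12\|\h_i-\h_j\|^2$, every anchor $i$ then satisfies
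\[
\frac1{2p}\sum_{j\in P}\|\h_i-\h_j\|^2+\frac1q\sum_{\ell\in N}\h_i^\top\h_\ell\ \leq\ \Big(1+\frac{ep}{q}\Big)\big(e^{\varepsilon}-1\big).
\]

\end{document}
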